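\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mO}{\mathsf{O}}
\newcommand{\mM}{\mathsf{M}}
\begin{document}

\title{Optimal Timely Persuasion of a Bayesian Receiver\\
Under an Average Update Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender observes a binary continuous-time Markov source and chooses when to
send truthful updates. It wants a receiver, whose default estimate is 0, to
estimate 1 as often as possible. Gundogan and Bastopcu solved this Stackelberg
game for a sender limited to Poisson updates and a receiver limited to a
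zero-order-hold or constant estimate. We remove both limits. The sender may
commit to any causal timing rule, and the receiver is Bayesian, learns from
silence, and breaks ties in the sender's favor. The budget constrains long-run
average update rates and reduces to the earlier budget on Poisson policies. We
find the exact equilibrium value and attain it by time-sharing at most two
explicit modes. Under the conditional intensity budget, this value strictly
exceeds the earlier one at every positive budget, although the receiver is
stronger. The optimal policy that we construct reports only the unfavorable
state, except on an explicit and possibly empty interval of budgets, where the
receiver also gains. In contrast, the optimal utility of a Poisson sender facing
the same receiver stops growing at a finite budget. For multiple sources and
receivers with separately decoded streams, the budget allocation is a concave
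program whose active set is given by an index.
\end{abstract}

\begin{IEEEkeywords}
Information design, timely persuasion, Bayesian receiver, continuous-time Markov
chains, Stackelberg games.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{firm} that may not misstate its condition can still decide when
to speak. Attentive investors know this, and they interpret the gaps between
announcements. If the firm is known to publish good news promptly, a quiet month
is a warning. If it is known to publish bad news, the same quiet month is
reassuring. Announcements are costly while silence is free, so the firm would
like silence to do as much of the persuading as possible.

Gundogan and Bastopcu \cite{GB,GBconf} introduced a model of persuasion through
timing. The state is a binary continuous-time Markov chain (CTMC). The sender
reports state 1 at Poisson rate $s$ and state 0 at Poisson rate $c$, with
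$s+c\le R$. The receiver either holds the last report, which is the
zero-order-hold (ZOH) estimator, or ignores all reports. Their main theorem
\cite[Thm.~1]{GB} gives a rate $c_{\min}>0$ such that persuasion is impossible
for $R\le c_{\min}$, and $(s,c)=(R-c_{\min},c_{\min})$ is optimal otherwise. The
receiver gains nothing in either case. The Poisson restriction is made for
tractability \cite[footnote~1]{GB}, and the equilibrium with a belief-tracking
receiver is left open \cite[Remark~1]{GB}. This leads to the question studied
here:

\textit{``If the sender may time its truthful updates in any causal way, and the
receiver draws every inference that this timing allows, how much persuasion does
a given update budget buy?''}

Later work on this model treats opposing senders \cite{GBtwo} and gossip
networks \cite{Tekez}, again with Poisson rates and receivers that hold a
reported state. Bayesian receivers are standard in the literature on persuasion
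with commitment \cite{KG}. For a Markov state and free, unrestricted messages,
optimal policies were found by Ely \cite{Ely}, by Renault, Solan, and Vieille
\cite{RSV}, and by Ashkenazi-Golan et al.\ \cite{AHNS}. These are the closest
results with a Bayesian receiver. From them we take the idea of holding the
belief at the decision threshold by occasional conclusive bad news. Their greedy
policy splits the belief as soon as it leaves 0, which with truthful state
reports would take updates at an unbounded rate. It therefore corresponds to our
limit $R\to\infty$, and our subject is finite $R$.

Other communication frictions have also been studied. Le Treust and Tomala
\cite{LT} limit the channel capacity for independent copies of a static problem.
Che, Kim, and Mierendorff \cite{CKM} consider costly Poisson experiments on a
fixed state without commitment. Disclosure about a two-state Markov chain is
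analyzed in \cite{MV,MSV,KZ}, for senders that cannot commit to an arbitrary
rule. The favorable reading of silence is central to \cite{MV}, and our mode
$\mB$ has the form of the periodically renewed certificates in \cite{MSV}. In
remote estimation with aligned objectives, estimators that improve on ZOH are
studied in \cite{LUA}, and an optimal tradeoff between distortion and
transmission rate is derived by Lagrangian methods in \cite{CM}. Our converse
also combines a Lagrange multiplier with an average-reward verification
argument. Its main ingredient is an explicit potential function that covers all
causal policies.

The results of this paper are the following.
\begin{itemize}
\item For a single source and any positive prices on the long-run rates of the
two kinds of update, we find the equilibrium value over all causal policies and
an optimal policy (Theorem~\ref{thm:general}).
\item For the prices that extend the budget of \cite{GB}, we reduce the solution
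to scalar equations (Theorem~\ref{thm:closed}). The value strictly exceeds that
of \cite[Thm.~1]{GB} for every $R>0$ (Corollary~\ref{cor:compare}).
\item For the Poisson policies of \cite{GB} and a Bayesian receiver, we compute
the sender's utility, find the equilibrium for small budgets, and show that the
optimal utility saturates at a finite budget (Theorem~\ref{thm:poisson}).
\item For independent sources, dedicated channels, and separately decoded
streams, we show that the game with causal policies reduces to a concave
allocation problem (Theorem~\ref{thm:multi}).
\end{itemize}

\section{System Model and Problem Formulation}\label{sec:model}

The source $x(t)\in\{0,1\}$ is a right-continuous CTMC with a known initial
distribution. It moves from 0 to 1 at rate $\lambda>0$ and from 1 to 0 at rate
$\mu>0$. We write $a=\lambda+\mu$, $\pi_1=\lambda/a$, and $\pi_0=\mu/a$. The
receiver keeps an estimate $\hat x(t)$. Per unit time it earns $q\in(0,1)$ when
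$x(t)=\hat x(t)=0$, earns $1-q$ when $x(t)=\hat x(t)=1$, and earns nothing
otherwise. The sender earns $\hat x(t)$. As in \cite{GB}, we assume throughout
that $q\pi_0>(1-q)\pi_1$, or equivalently $q>\pi_1$. Three constants appear
repeatedly:
\begin{equation}\label{eq:const}
\delta=a(q-\pi_1),\qquad
\tau=\frac1a\ln\frac{\mu}{\delta},\qquad
\chi=1-q-\delta\tau .
\end{equation}
Without further information, a belief that starts at 1 decays as
$\pi_1+\pi_0e^{-at}$ and reaches $q$ at time $\tau$. Moreover,
\begin{equation}\label{eq:chi}
\int_0^\tau\bigl(\pi_1+\pi_0e^{-at}-q\bigr)\,dt=\frac{\chi}{a},
\end{equation}
so $\chi>0$.

A \emph{causal policy} $\beta$ is a finite or infinite sequence of update times
$0\le t_1<t_2<\cdots$. These are stopping times of the filtration generated by
the source and by private randomness independent of the source. The $j$th update
arrives at once and carries $x(t_j)$. We call it a \emph{state-$k$ update} if
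$x(t_j)=k$, and we let $N_k(L)$ count the state-$k$ updates in $[0,L]$. The
sender publicly commits to $\beta$.

\subsection{The Receiver's Best Response}

Let $\mathcal H_t$ be generated by the times and contents of the updates in
$[0,t]$. Let $p(t)=\Prob(x(t)=1\mid\mathcal H_t)$, in a jointly measurable
version. Estimating 1 instead of 0 changes the receiver's expected utility by
$(1-q)p(t)-q(1-p(t))=p(t)-q$. Hence
\begin{equation}\label{eq:BR}
\hat x(t)=\ind(p(t)\ge q)
\end{equation}
is optimal among all estimators, at every time and after every history. Ties are
resolved for the sender, as in \cite{GB}. The two average utilities are
\begin{align}
J_S(\beta)&=\limsup_{L\to\infty}\frac1L\int_0^L\Prob(p(t)\ge q)\,dt,
\label{eq:JS}\\
J_R(\beta)&=q\pi_0+\limsup_{L\to\infty}\frac1L\int_0^L\E(p(t)-q)^+\,dt .
\label{eq:JR}
\end{align}
In particular, the participation constraint $J_R\ge q\pi_0$ of \cite{GB} always
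holds. Since $\E p(t)\to\pi_1$, Markov's inequality gives $J_S\le\pi_1/q$, which
is the static persuasion value of \cite{KG}.

\subsection{The Sender's Problem}

Given prices $w_0,w_1>0$ and a budget $R>0$, the sender solves
\begin{equation}\label{eq:problem}
V(R)=\sup_\beta\ J_S(\beta)\quad\text{s.t.}\quad
\limsup_{L\to\infty}\frac{\E[w_0N_0(L)+w_1N_1(L)]}{L}\le R .
\end{equation}
A maximizer, together with \eqref{eq:BR}, is a Stackelberg equilibrium.

The Poisson policy $(s,c)$ sends state-1 and state-0 updates at long-run rates
$\pi_1s$ and $\pi_0c$. With
\begin{equation}\label{eq:weights}
w_0=1/\pi_0,\qquad w_1=1/\pi_1,
\end{equation}
its constraint in \eqref{eq:problem} is therefore exactly $s+c\le R$. We call
\eqref{eq:weights} the \emph{conditional intensity budget}. The choice
$w_0=w_1=1$ limits the realized message rate instead. In both cases the
constraint is on long-run averages, and instantaneous intensities are not
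capped.

For comparison, we record \cite[Thm.~1]{GB} in our notation. With Poisson
policies, $s+c\le R$, and a receiver that chooses between ZOH and the constant
estimate 0, the receiver obtains $q\pi_0$ and the sender obtains
\begin{equation}\label{eq:V0}
V_0(R)=\frac{\pi_1}{q}\,\frac{\bar s}{\bar s+\delta/q},\qquad
\bar s=(R-c_{\min})^+,\qquad c_{\min}=\frac{\delta}{1-q}.
\end{equation}

\section{Optimal Causal Revelation: Single Source and Single Receiver}
\label{sec:single}

We first describe a few simple modes of operation. We then prove that no causal
policy does better than time-sharing among them, and finally we identify the
best time-sharing.

\subsection{Modes of Operation}

Suppose that updates are sent at Poisson rates $(s,c)$. Let $v_k(t)$ be the
probability that $x(t)=k$ and no update has yet been sent. Then
\begin{equation}\label{eq:filter}
\dot v_0=-(\lambda+c)v_0+\mu v_1,\qquad
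\dot v_1=\lambda v_0-(\mu+s)v_1 .
\end{equation}
For $s=0$, $c=\delta/(q(1-q))$, and $v(0)=(1-q,q)$, the solution is
$v(t)=e^{-\delta t/q}(1-q,q)$. Thus a belief equal to $q$ stays at $q$ until a
state-0 update arrives, which takes mean time $q/\delta$. We call this a
\emph{hold}.

The idle mode $\mO$ sends nothing. Each of the other modes repeats a cycle that
starts and ends at a time when the receiver knows that the state is 0.
\begin{itemize}
\item \emph{Mode $\mA(T)$, $T>0$.} Stay silent for time $T$, so that the belief
rises to $b=b(T)=\pi_1(1-e^{-aT})<q$. If the state is then 0, send an update
with probability $(q-b)/(q(1-b))$, which ends the cycle. No update is sent with
total probability $b/q$. In that case the belief jumps to $q$, and a hold
completes the cycle.
\item \emph{Mode $\mB$.} Send an update as soon as the state becomes 1. Then
check the state every $\tau$ time units, and send an update if it is 1. The
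first check without an update reveals state 0 and ends the cycle.
\item \emph{Mode $\mC$.} Send an update as soon as the state becomes 1. Stay
silent for time $\tau$, and then complete the cycle with a hold.
\end{itemize}
In modes $\mB$ and $\mC$, the belief is 0 until the first update, which takes
mean time $1/\lambda$. After each state-1 update it decays from 1 to $q$ in time
$\tau$. Each check in mode $\mB$ finds state 1 with probability $q$. These facts
give Table~\ref{tab:modes}.

\begin{table}[h]
\centering
\caption{Expected quantities per cycle.}\label{tab:modes}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
Mode & Time with $\hat x=0$ & Time with $\hat x=1$ & State-0 updates &
State-1 updates\\ \hline
$\mA(T)$ & $T$ & $b(T)/\delta$ & $1$ & $0$\\
$\mB$ & $1/\lambda$ & $\tau/(1-q)$ & $0$ & $1/(1-q)$\\
$\mC$ & $1/\lambda$ & $\tau+q/\delta$ & $1$ & $1$
\end{tabular}
\end{table}

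For a mode $\mM$, let $J^\mM$, $n_0^\mM$, and $n_1^\mM$ be the last three
entries of its row, divided by the mean cycle length. For $\mO$, all three are
zero. The \emph{cost} of the mode is $r^\mM=w_0n_0^\mM+w_1n_1^\mM$.

\begin{lemma}\label{lem:achieve}
Take finitely many modes, with fractions $\omega_\mM>0$ that sum to one. There
is a causal policy whose long-run averages exist as limits, whose state-$k$
update rate is $n_k=\sum_\mM\omega_\mM n_k^\mM$, and for which
\[
J_S=\sum_\mM\omega_\mM J^\mM,\qquad J_R=q\pi_0+\frac{\chi n_1}{a}.
\]
\end{lemma}

\begin{proof}
The cycles of a non-idle mode are independent and identically distributed, with
finite means. By the renewal-reward theorem, each long-run average is its mean
per cycle divided by the mean cycle length. The belief exceeds $q$ only during
the decay that follows a state-1 update. By \eqref{eq:chi}, each such decay adds
$\chi/a$ to the integral in \eqref{eq:JR}. This proves the claim for one mode.

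To combine modes, divide time into rounds of lengths $1,2,3,\dots$, and divide
each round into slots in the proportions $\omega_\mM$. In a non-idle slot, the
sender waits for the first instant at which the state is 0 and sends an update.
It then runs the mode with fresh randomness until the slot ends. The mean wait
is at most $1/\mu$, and after this update the belief evolves as described above.
In an idle slot, the belief is at least $q$ for at most $\tau$ time units. There
are $O(\sqrt L)$ slots before time $L$, each of length $O(\sqrt L)$. The waits,
the extra updates, the idle transients, and the last incomplete round thus
contribute $o(L)$ in expectation. The slot lengths tend to infinity, so the
averages within slots converge to those of their modes.
\end{proof}

\subsection{An Upper Bound for All Causal Policies}

The next lemma turns a potential function $h$ on beliefs into a bound on the
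sender's utility. It does not assume that the update times have intensities.

\begin{lemma}\label{lem:verify}
Let $g\in\mathbb R$, $\kappa_0,\kappa_1\ge0$, and $h\in C^1[0,1]$. Suppose that,
for all $p\in[0,1]$,
\begin{align}
(\lambda-ap)h'(p)&\le g-\ind(p\ge q),\label{eq:drift}\\
h(p)+(k-p)h'(p)&\ge h(k)-\kappa_k,\qquad k=0,1.\label{eq:tangent}
\end{align}
Then every causal policy with finite expected update counts on bounded intervals
satisfies, for all $L>0$,
\begin{equation}\label{eq:finite}
\int_0^L\Prob(p(t)\ge q)\,dt\le
gL+\kappa_0\E N_0(L)+\kappa_1\E N_1(L)+2\|h\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\mathbb R_+^2$, define $H(v)=(v_0+v_1)h\bigl(v_1/(v_0+v_1)\bigr)$ and
$H(0)=0$. The function $H$ is continuous. Away from the origin,
$\partial H/\partial v_k$ is the left side of \eqref{eq:tangent} at
$p=v_1/(v_0+v_1)$. Integrating along a segment gives
\begin{equation}\label{eq:H}
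H(v)\le H(\bar v)-\sum_{k}(h(k)-\kappa_k)(\bar v_k-v_k)
\qquad\text{whenever }0\le v\le\bar v .
\end{equation}

Fix $t\ge0$ and $\varepsilon>0$, and abbreviate $X=x(t+\varepsilon)$ and
$P=p(t+\varepsilon)$. Let $Z_k=N_k(t+\varepsilon)-N_k(t)$, and let $U$ be the
event $Z_0+Z_1\ge1$.

\emph{Step 1 (No update):} Put $\bar v_k=\Prob(X=k\mid\mathcal H_t)$ and
$v_k=\Prob(X=k,\,U^c\mid\mathcal H_t)$. On $U^c$, the only new observation is
that $U^c$ occurred, so $P=v_1/(v_0+v_1)$ there. Since
$H(\bar v)=h(\bar v_1)$, \eqref{eq:H} yields
\begin{equation}\label{eq:silent}
\E[h(P);U^c]=\E H(v)\le\E h(\bar v_1)-\E[h(X)-\kappa_X;U].
\end{equation}

\emph{Step 2 (At least one update):} On $U$, let $Y$ be the content of the last
update in $(t,t+\varepsilon]$, and let $\eta=\Prob(U,\,X\ne Y)$. If $X\ne Y$,
then the source jumps within time $\varepsilon$ after one of the updates in this
interval. The strong Markov property and a union bound give
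$\eta\le a\varepsilon\E[Z_0+Z_1]$. Both $U$ and $Y$ are determined by
$\mathcal H_{t+\varepsilon}$, so
\[
\E[|P-Y|;U]=\E[|X-Y|;U]=\eta .
\]
With $K=2\|h'\|_\infty+\kappa_0+\kappa_1$, it follows that
\begin{equation}\label{eq:update}
\E[h(P)-h(X)+\kappa_X;U]\le\E[\kappa_Y;U]+K\eta
\le\sum_k(\kappa_k+Ka\varepsilon)\E Z_k .
\end{equation}

\emph{Step 3 (Integration over time):} By the Markov property,
$\bar v_1=p(t)+(\lambda-ap(t))(1-e^{-a\varepsilon})/a$. Since $h'$ is uniformly
continuous, \eqref{eq:drift} gives
\[
h(\bar v_1)\le h(p(t))+\varepsilon\bigl(g-\ind(p(t)\ge q)\bigr)+o(\varepsilon),
\]
where the error term is deterministic and does not depend on $t$. Adding
\eqref{eq:silent} and \eqref{eq:update}, we obtain
\[
\varepsilon\Prob(p(t)\ge q)\le\varepsilon g+\E h(p(t))-\E h(p(t+\varepsilon))
+\sum_k(\kappa_k+Ka\varepsilon)\E Z_k+o(\varepsilon).
\]
Now integrate over $t\in[0,L]$. The terms in $h$ telescope to at most
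$2\varepsilon\|h\|_\infty$, and
$\int_0^L\E Z_k\,dt\le\varepsilon\E N_k(L+\varepsilon)$. Dividing by
$\varepsilon$ and letting $\varepsilon\downarrow0$ proves \eqref{eq:finite}.
\end{proof}

We next show that a suitable $h$ exists whenever the corresponding bound holds
strictly for the modes. For $0\le g\le\pi_1/q$, set
\[
y=\frac{1-g}{\delta},\qquad z=\frac{g}{\lambda}.
\]
Then $0\le z\le y$, and $z=y$ only at $g=\pi_1/q$. Define
\begin{equation}\label{eq:K}
\begin{aligned}
K_\mA(g)&=\pi_1\Bigl(y-z-z\ln\frac yz\Bigr),\\
K_\mB(g)&=(1-g)\tau-(1-q)z,\\
K_\mC(g)&=(1-g)\tau+qy-z,
\end{aligned}
\end{equation}
where $z\ln(y/z)=0$ if $z=0$. The concave function $yb(T)-gT$ is stationary at
$e^{-aT}=z/y$, so $K_\mA(g)=\sup_{T>0}\{yb(T)-gT\}\ge0$. Multiplying by the
cycle lengths in Table~\ref{tab:modes}, we see that
$J^\mM\le g+\kappa_0n_0^\mM+\kappa_1n_1^\mM$ holds for all modes if and only if
\begin{equation}\label{eq:dual}
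\kappa_0\ge K_\mA(g),\qquad \kappa_1\ge K_\mB(g),\qquad
\kappa_0+\kappa_1\ge K_\mC(g).
\end{equation}

\begin{lemma}\label{lem:potential}
Let $g>0$ and $\kappa_0,\kappa_1\ge0$. If
$J^\mM<g+\kappa_0n_0^\mM+\kappa_1n_1^\mM$ for every mode $\mM$, then some
$h\in C^1[0,1]$ satisfies \eqref{eq:drift} and \eqref{eq:tangent}.
\end{lemma}

\begin{proof}
If $g\ge\pi_1/q$, then $h(p)=p/(aq)$ works. Assume now that $g<\pi_1/q$, so that
$0<z<y$. The hypothesis gives \eqref{eq:dual}, with $\kappa_1>K_\mB$.

\emph{Step 1 (Construction):} Let $b^*=\pi_1(1-z/y)$. Define
$\psi_0(p)=g/(\lambda-ap)$ on $[0,b^*]$ and $\psi_0(p)=y$ on $[b^*,q]$. This
function is continuous and nondecreasing, it runs from $z$ to $y$, and
$\int_0^q(y-\psi_0)\,dp=K_\mA$. In particular, $K_\mA<q(y-z)$. For $\nu>0$, put
\[
\psi_\nu(p)=z+(\psi_0(p)-z)(p/q)^\nu .
\]
Each $\psi_\nu$ is also continuous and nondecreasing from $z$ to $y$, and
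$\psi_\nu\le\psi_0$. By dominated convergence, $\int_0^q(y-\psi_\nu)\,dp$ is
continuous in $\nu\ge0$ and tends to $q(y-z)$ as $\nu\to\infty$.

Let $h_0=\max\{K_\mA,K_\mC-\kappa_1\}$. By \eqref{eq:dual}, $h_0\le\kappa_0$.
Since $K_\mC-\kappa_1<K_\mC-K_\mB=q(y-z)$, we also have $K_\mA\le h_0<q(y-z)$.
We can therefore choose $\nu\ge0$ with $\int_0^q(y-\psi_\nu)\,dp=h_0$. Define
\[
h(p)=\begin{cases}
\displaystyle h_0+\int_0^p\psi_\nu(p')\,dp', & 0\le p\le q,\\[2mm]
\displaystyle qy+\frac{1-g}{a}\ln\frac{ap-\lambda}{\delta}, & q\le p\le1 .
\end{cases}
\]
At $q$, both pieces have value $qy$ and slope $y$. Thus $h$ is $C^1$, convex on
$[0,q]$, and concave on $[q,1]$. Also, $h(1)=qy+(1-g)\tau=K_\mC+z$.

\emph{Step 2 (Proof of \eqref{eq:drift}):} On $[0,\pi_1)$, we have
$h'\le\psi_0\le g/(\lambda-ap)$. On $[\pi_1,q)$, the left side of
\eqref{eq:drift} is nonpositive because $h'>0$. On $[q,1]$, equality holds.

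\emph{Step 3 (Proof of \eqref{eq:tangent}):} Let $\ell_k(p)=h(p)+(k-p)h'(p)$,
so that $d\ell_k=(k-p)\,dh'$. The function $\ell_0$ is nonincreasing on $[0,q]$
and nondecreasing on $[q,1]$. Hence
\[
\ell_0(p)\ge\ell_0(q)=0\ge h(0)-\kappa_0 .
\]
The function $\ell_1$ is nondecreasing on $[0,q]$ and nonincreasing on $[q,1]$,
so its minimum is at an endpoint. There we have $\ell_1(1)=h(1)$ and
\[
\ell_1(0)=h_0+z\ge K_\mC-\kappa_1+z=h(1)-\kappa_1 . \qedhere
\]
\end{proof}

\subsection{The Stackelberg Equilibrium}

\begin{theorem}\label{thm:general}
Let $q>\pi_1$ and $w_0,w_1,R>0$. The supremum in \eqref{eq:problem} over all
causal policies is attained by time-sharing at most two of the modes $\mO$,
$\mA(T)$, $\mB$, and $\mC$. Its value is
\begin{equation}\label{eq:value}
V(R)=\min_{0\le g\le\pi_1/q}\left[\,g+R\max\left\{
\frac{K_\mA(g)}{w_0},\ \frac{K_\mB(g)}{w_1},\ \frac{K_\mC(g)}{w_0+w_1}
\right\}\right],
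\end{equation}
which is concave and nondecreasing in $R$.
\end{theorem}

\begin{proof}
For $R\ge0$, let $\hat V(R)$ be the supremum of $\sum_\mM\omega_\mM J^\mM$ over
finite time-sharings with $\sum_\mM\omega_\mM r^\mM\le R$. This function is
concave and nondecreasing, and Lemma~\ref{lem:achieve} gives
$\hat V\le V\le\pi_1/q$.

First, we show that $\hat V(R)$ is attained. For a fixed finite set of modes,
the problem is a linear program with two constraints, so two modes suffice. Take
a maximizing sequence of two-mode time-sharings. The set of points
$(r^\mM,J^\mM)$ is closed, since the point of $\mA(T)$ tends to that of $\mO$ as
$T\to\infty$ and its cost diverges as $T\to0$. Along a subsequence, the
fractions converge, and each of the two points either converges to the point of
a mode or has diverging cost. In the latter case, the budget forces its fraction
to zero. The limiting time-sharing is thus feasible and attains $\hat V(R)$.

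Second, we prove $V(R)\le\hat V(R)$. Let $r\mapsto g+\theta r$ be a supporting
line of $\hat V$ at $R$. Then $\theta\ge0$ and $0\le g\le\pi_1/q$, and
$J^\mM\le g+\theta r^\mM$ for every mode. For any $\varepsilon>0$,
Lemma~\ref{lem:potential} applies with $g+\varepsilon$ in place of $g$ and with
$\kappa_k=\theta w_k$. By Lemma~\ref{lem:verify}, every feasible policy has
\[
J_S\le g+\varepsilon+\theta R=\hat V(R)+\varepsilon .
\]
Hence $V=\hat V$.

Finally, by \eqref{eq:dual}, the maximum in \eqref{eq:value} is the smallest
slope $\theta\ge0$ such that $J^\mM\le g+\theta r^\mM$ for all modes. Every such
line bounds $\hat V(R)$ from above, and the supporting line attains it. This
proves \eqref{eq:value}.
\end{proof}

\begin{remark}
Mode $\mB$ cannot be omitted from Theorem~\ref{thm:general}. For $w_0=w_1=1$,
the utilities per unit cost of $\mA(T)$, $\mB$, and $\mC$ are $b(T)/\delta$,
$\tau$, and $(\tau+q/\delta)/2$. If $\tau>q/\delta$, then mode $\mB$ is strictly
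the most efficient, and it is time-shared with $\mO$ at small budgets. An
example is $(\lambda,\mu,q)=(0.02,0.98,0.1)$.
\end{remark}

Under the conditional intensity budget, the solution is more explicit. Let
$\rho=\lambda/\delta$. Let $G$ be the least concave function on $[0,\infty)$
with $G(u)\ge1-e^{-u}$ for all $u$ and $G(1)\ge1-\chi$. The tangent to
$1-e^{-u}$ at $u$ passes through $(1,1-\chi)$ exactly when $ue^{-u}=\chi$. There
are therefore two cases.
\begin{itemize}
\item If $\chi\ge1/e$, then $G(u)=1-e^{-u}$ for all $u$.
\item If $\chi<1/e$, let $u_-<1<u_+$ be the two roots of $ue^{-u}=\chi$. Then
$G(u)=1-e^{-u}$ outside $(u_-,u_+)$, $G(1)=1-\chi$, and $G$ is affine on
$[u_-,1]$ and on $[1,u_+]$.
\end{itemize}
In both cases $G$ is increasing, and
\begin{equation}\label{eq:Ru}
\mathcal R(u)=\frac{a}{\pi_0\,(u+\rho G(u))}
\end{equation}
decreases continuously from $\infty$ to $0$. When $\chi<1/e$, we define the
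budgets $R_1=\mathcal R(u_+)$, $R_\mC=\mathcal R(1)$, and $R_2=\mathcal R(u_-)$,
so that $0<R_1<R_\mC<R_2<\infty$.

\begin{theorem}\label{thm:closed}
Let $q>\pi_1$ and $R>0$, and use the conditional intensity budget
\eqref{eq:weights}. Let $u_R$ be the unique solution of $\mathcal R(u)=R$. Then
\begin{equation}\label{eq:closed}
V(R)=1-\frac{\pi_0R\,u_R}{a}=\frac{\pi_0R\,\rho\,G(u_R)}{a}.
\end{equation}
The following policies are optimal among all causal policies.
\begin{itemize}
\item[($i$)] If $\chi\ge1/e$, or if $\chi<1/e$ and $R\notin(R_1,R_2)$, the
sender uses mode $\mA(u_R/a)$ alone and never reports state 1. The receiver
obtains $q\pi_0$.
\item[($ii$)] If $\chi<1/e$ and $R_1<R\le R_\mC$, the sender uses mode $\mC$ for
a fraction $\omega=(R-R_1)/(R_\mC-R_1)$ of the time, and mode $\mA(u_+/a)$
otherwise.
\item[($iii$)] If $\chi<1/e$ and $R_\mC\le R<R_2$, the sender uses mode $\mC$
for a fraction $\omega=(R_2-R)/(R_2-R_\mC)$ of the time, and mode $\mA(u_-/a)$
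otherwise.
\end{itemize}
In cases ($ii$) and ($iii$), the receiver obtains
$q\pi_0+\omega\chi\pi_0\pi_1R_\mC/a>q\pi_0$.
\end{theorem}

\begin{proof}
Assign to each non-idle mode the coordinates
\[
\alpha=\frac{a(1-J^\mM)}{\pi_0r^\mM},\qquad
\gamma=\frac{aJ^\mM}{\rho\pi_0r^\mM}.
\]
With $\xi=\delta/\mu\in(0,1)$, Table~\ref{tab:modes} gives the following pairs
$(\alpha,\gamma)$:
\[
\mA(T):\ (aT,\,1-e^{-aT}),\qquad
\mB:\ (1-\xi,\,-\xi\ln\xi),\qquad
\mC:\ (1,\,1-\chi).
\]
The function $1-e^{\xi-1}+\xi\ln\xi$ and its derivative vanish at $\xi=1$, and
its second derivative $1/\xi-e^{\xi-1}$ is positive on $(0,1)$. So the point of
$\mB$ lies below the curve $1-e^{-\alpha}$, and every non-idle mode satisfies
$\gamma\le G(\alpha)$.

Let $e_0+e_1\alpha$ be a supporting line of $G$ at $u_R$. Here $e_0,e_1\ge0$,
because $G$ is increasing and $G(0)=0$. Multiplying $\gamma\le e_0+e_1\alpha$ by
$\pi_0r^\mM/a$ gives
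\begin{equation}\label{eq:line}
(1/\rho+e_1)\,J^\mM\le e_1+e_0\pi_0r^\mM/a .
\end{equation}
This also holds for $\mO$, and it is preserved by time-sharing. The two
expressions in \eqref{eq:closed} agree by \eqref{eq:Ru}, and their common value
satisfies \eqref{eq:line} with equality at cost $R$. By
Theorem~\ref{thm:general}, it is an upper bound on $V(R)$. The bound is attained
by any time-sharing of total cost $R$ whose modes lie on the supporting line.

A mode on the graph of $G$ has cost $\mathcal R(\alpha)$, since
$\alpha+\rho\gamma=a/(\pi_0r^\mM)$. In case ($i$), mode $\mA(u_R/a)$ thus lies
on the line and has cost $R$. In cases ($ii$) and ($iii$), choose the line that
extends the affine piece of $G$ on $[1,u_+]$ or $[u_-,1]$, respectively. The
ends of that piece are the two stated modes, and the stated fraction makes the
total cost $R$. The receiver's utility follows from Lemma~\ref{lem:achieve} and
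$n_1^\mC=\pi_0\pi_1R_\mC$.
\end{proof}

We now compare this equilibrium with the one in \cite{GB}.

\begin{corollary}\label{cor:compare}
Under the assumptions of Theorem~\ref{thm:closed},
$V_0(R)<V(R)<\pi_1/q$ for every $R>0$. Moreover,
\begin{equation}\label{eq:ratio}
\lim_{R\to\infty}\frac{\pi_1/q-V(R)}{\pi_1/q-V_0(R)}
=\frac{q-\pi_1}{2q\pi_0}<\frac12 .
\end{equation}
\end{corollary}

\begin{proof}
Since $G$ is concave and equals $1-e^{-u}$ near 0, we have $G(u)<u$ for $u>0$.
Hence $V(R)=\rho G(u_R)/(u_R+\rho G(u_R))<\rho/(1+\rho)=\pi_1/q$.

For the lower bound, rescale time so that $a=1$ and $\delta=q-\pi_1$. Choose $T$
so that mode $\mA(T)$ has cost $R$. Put $\phi=1-e^{-T}$ and $\Delta=T-\phi>0$.
By Table~\ref{tab:modes},
\[
R=\frac{\delta}{\pi_0(\delta\Delta+q\phi)},\qquad
J^{\mA(T)}=\frac{\pi_1}{q}\,\frac{s'}{s'+\delta/q},\qquad
s'=\frac{\phi}{\Delta}>0 .
\]
In view of \eqref{eq:V0}, it suffices to prove $s'+c_{\min}>R$. We have
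$c_{\min}>\delta/\pi_0$, $\pi_0+q>1$, and $q\pi_0>\delta$. Therefore
\[
\frac{s'+c_{\min}}{R}
>\Bigl(\frac{\pi_0\phi}{\delta\Delta}+1\Bigr)(\delta\Delta+q\phi)
>(\pi_0+q)\phi+\frac{q\pi_0}{\delta}\frac{\phi^2}{\Delta}
>\phi+\frac{\phi^2}{\Delta}=\frac{\phi T}{T-\phi}>1,
\]
where the last step is equivalent to $e^T>1+T$.

For large $R$, Theorem~\ref{thm:closed} gives $V(R)=J^{\mA(T)}$. As
$R\to\infty$, we have $T\to0$, $s'\sim2/T$, and
$\bar s\sim R\sim\delta/(q\pi_0T)$. The ratio in \eqref{eq:ratio} equals
$(\bar s+\delta/q)/(s'+\delta/q)$, which tends to $\delta/(2q\pi_0)<1/2$.
\end{proof}

Thus the budget threshold $c_{\min}$ disappears in the unrestricted game. The
reason that state-0 updates suffice is that a Bayesian receiver can be moved to
the estimate 1 by silence, which is free. State-1 updates push the belief above
$q$, and the sender gains nothing from the excess. They are worth using only
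when the excess $\chi$ is below $1/e$, and then only at intermediate budgets. At
those budgets, the receiver benefits from a single sender. In the Poisson and
ZOH model, such a benefit was obtained by adding an opposing sender
\cite{GBtwo}.

\section{Poisson Revelation to a Bayesian Receiver}\label{sec:poisson}

In this section, the sender is restricted to the Poisson policies of \cite{GB},
while the receiver still uses \eqref{eq:BR}. We write $J_S(s,c)$ for the
sender's utility and set
\[
V_P(R)=\sup\{J_S(s,c):\ s,c\ge0,\ s+c\le R\}.
\]
Clearly $J_S(0,0)=0$. For $(s,c)\ne(0,0)$, let $D=\mu c+\lambda s+cs$ and
\[
F(p)=\lambda-ap-(s-c)p(1-p),\qquad
\Lambda(p)=\frac{a+(1-p)s+pc}{D},\qquad
\sigma_k=\exp\Bigl(-\int_k^q\frac{sp+c(1-p)}{F(p)}\,dp\Bigr).
\]
We use $\sigma_1$ only when $F(q)<0$, and $\sigma_0$ only when $F(q)>0$.

\begin{lemma}\label{lem:poisson}
For $(s,c)\ne(0,0)$,
\begin{equation}\label{eq:poisson}
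J_S(s,c)=\pi_1s\Lambda(1)+\begin{cases}
-\pi_1s\,\sigma_1\Lambda(q), & F(q)<0,\\
0, & F(q)=0,\\
\pi_0c\,\sigma_0\Lambda(q), & F(q)>0 .
\end{cases}
\end{equation}
The function $J_S$ is continuous on $\mathbb R_+^2$. Near the origin,
$J_S(s,c)=s\,\Gamma(s,c)$ for a smooth function $\Gamma$ with
$\Gamma(0,0)=\pi_1\tau$.
\end{lemma}

\begin{proof}
By \eqref{eq:filter}, the belief obeys $\dot p=F(p)$ between updates, and
updates arrive with hazard rate $sp+c(1-p)$. The mean time to the next update
from belief $p$ is $\Lambda(p)$. Indeed, this mean is affine in $p$, and
$\Lambda$ solves the first-step equations
$(\lambda+c)\Lambda(0)=1+\lambda\Lambda(1)$ and
$(\mu+s)\Lambda(1)=1+\mu\Lambda(0)$. Since $F$ has degree at most two and
$F(0)>0>F(1)$, it has exactly one root in $(0,1)$. After an update, the belief
approaches this root monotonically without reaching it.

If $F(q)=0$, the belief is at least $q$ exactly when the last update was 1. Such
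updates occur at rate $\pi_1s$, which gives $J_S=\pi_1s\Lambda(1)$. If $F(q)<0$,
the belief after a state-1 update reaches $q$ before the next update with
probability $\sigma_1$. It then stays below $q$ for a mean time $\Lambda(q)$
until that update, and this time must be subtracted. If $F(q)>0$, the belief
after a state-0 update reaches $q$ with probability $\sigma_0$, and the
remaining time must be added. This proves \eqref{eq:poisson}.

As $(s,c)$ approaches a point with $F(q)=0$, the exponent in $\sigma_k$ tends to
$-\infty$ by Fatou's lemma. This is because the limiting $F$ is a polynomial
that vanishes at $q$, while $sq+c(1-q)>0$. Hence $J_S$ is continuous away from
the origin. Near the origin we have $F(q)<0$, and
\[
J_S(s,c)=\pi_1s\int_0^{\tau(s-c)}(v_0(t)+v_1(t))\,dt,\qquad
\tau(s-c)=\int_q^1\frac{dp}{|F(p)|},
\]
where $v$ solves \eqref{eq:filter} with $v(0)=(0,1)$. The integral over $t$ is
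smooth in $(s,c)$ and equals $\tau$ at the origin.
\end{proof}

The first term in \eqref{eq:poisson} is the sender's utility under ZOH, as found
in \cite{GB}. The second term is the effect of learning from silence.

\begin{theorem}\label{thm:poisson}
Let $q>\pi_1$. For every $R>0$, the game with a Poisson sender and a Bayesian
receiver has a Stackelberg equilibrium, and $0<V_P(R)\le V(R)$, where $V$ is
given by \eqref{eq:closed}. In addition:
\begin{itemize}
\item[($i$)] For all sufficiently small $R$, the unique optimal policy is
$(s,c)=(R,0)$, and $V_P(R)=\pi_1\tau R+O(R^2)$.
\item[($ii$)] There is a finite $R_{\rm sat}$ such that $V_P$ is constant on
$[R_{\rm sat},\infty)$. This constant lies strictly between $\pi_1$ and
$\pi_1/q$.
\end{itemize}
\end{theorem}

\begin{proof}
An optimal policy exists by continuity, and $V_P\le V$ because Poisson policies
are feasible in \eqref{eq:problem}. At the origin, Lemma~\ref{lem:poisson} gives
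$\partial_sJ_S=\pi_1\tau$ and $\partial_cJ_S=0$. For small $R$, we thus have
$\partial_sJ_S>\max\{0,\partial_cJ_S\}$ on the whole feasible triangle. This
proves ($i$). Since $V_P$ is nondecreasing, it is positive for all $R>0$.

For ($ii$), we first show that $J_S(s,c)\to\pi_1$ as
$\bar r=\max\{s,c\}\to\infty$. Let $k$ be a state that is reported at rate
$\bar r$. Consider the estimator that outputs $k$ if and only if a state-$k$
update arrived during the last $\bar r^{-1/2}$ time units. It errs only if the
source jumps in this window, or if the source stays at $k$ and no update is
sent. Its error probability is therefore at most
$a\bar r^{-1/2}+e^{-\sqrt{\bar r}}$. The rule \eqref{eq:BR} minimizes the error
weighted by $q$ and $1-q$. Its error probability is thus at most this bound
divided by $\min\{q,1-q\}$, and the same is true of $|J_S(s,c)-\pi_1|$.

Next, fix $d>0$ and let $s=c+d$. Then $F(q)<0$, and \eqref{eq:poisson} becomes
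\[
J_S(s,c)-\pi_1=\frac{\pi_1}{D}
\Bigl(\mu d-s\,\sigma_1\bigl(a+(1-q)s+qc\bigr)\Bigr).
\]
Since $\sigma_1\le e^{-c\,\tau(d)}$, this is positive for large $c$. The
continuous function $J_S$ thus exceeds its limit at infinity somewhere, so it
has a global maximizer $(s^*,c^*)$. Take $R_{\rm sat}=s^*+c^*$. By
Corollary~\ref{cor:compare},
$\pi_1<V_P(R_{\rm sat})\le V(R_{\rm sat})<\pi_1/q$.
\end{proof}

It is suggested in \cite[Remark~1]{GB} that belief tracking weakens the sender.
For Poisson senders, Theorem~\ref{thm:poisson} confirms this at large budgets,
where $V_0(R)\to\pi_1/q$. For $0<R\le c_{\min}$ the comparison is reversed,
since $V_P(R)>0=V_0(R)$. Beyond small budgets, we do not have a closed form for
the maximizer of \eqref{eq:poisson}.

\section{Optimal Causal Revelation: Multiple Sources and Receivers}
\label{sec:multi}

We now return to causal policies. As in \cite[Secs.~IV and VI]{GB}, there are
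finitely many independent sources and finitely many receivers, each with its own
weight $q$ and a dedicated channel. Let $j=1,\dots,N$ index the source--receiver
pairs. Pair $j$ has parameters $(\lambda_j,\mu_j,q_j)$ with $q_j>\pi_1^j$, and
it has its own stream of updates. The update times may depend causally on all
sources. The sender's utility and its conditional intensity budget are defined
as in \eqref{eq:JS}, \eqref{eq:problem}, and \eqref{eq:weights}, with a sum over
pairs inside each upper limit.

We assume \emph{separate decoding}: the estimate for pair $j$ is the Bayesian
estimate given stream $j$. This excludes using the timing of one source's
updates to signal the state of another source. Let $V_j$ be the function
\eqref{eq:closed} for pair $j$, with $V_j(0)=0$, and define the index
\begin{equation}\label{eq:index}
I_j=\frac{\pi_0^j\pi_1^j}{\delta_j}
=\frac{\lambda_j\mu_j}
{(\lambda_j+\mu_j)^2\bigl(q_j\mu_j-(1-q_j)\lambda_j\bigr)} .
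\end{equation}

\begin{theorem}\label{thm:multi}
Under separate decoding and a total conditional intensity budget $R>0$, the
sender's optimal utility over all causal policies is the value of the concave
program
\begin{equation}\label{eq:multi}
\max\Bigl\{\sum_{j=1}^NV_j(r_j):\ r_j\ge0,\ \sum_{j=1}^Nr_j\le R\Bigr\}.
\end{equation}
It is attained by running the policy of Theorem~\ref{thm:closed} on each pair
with a positive optimal budget $r_j^*$, and leaving the other pairs idle. There
is a number $\theta>0$ such that each $r_j^*$ maximizes $V_j(r)-\theta r$ over
$r\ge0$, and $r_j^*>0$ if and only if $I_j>\theta$.
\end{theorem}

\begin{proof}
By \eqref{eq:closed}, $V_j(r)=I_j\,r\,G_j(u_r)$ for $r>0$. Hence
$V_j(r)<I_jr$, and $V_j(r)/r\to I_j$ as $r\downarrow0$. Each $V_j$ is thus
continuous and concave on $[0,\infty)$, so \eqref{eq:multi} has a solution.
Since $R>0$, there is a Lagrange multiplier $\theta\ge0$ such that each $r_j^*$
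maximizes $V_j(r)-\theta r$. By Corollary~\ref{cor:compare}, $V_j$ does not
attain its supremum, so $\theta>0$ and $\sum_jr_j^*=R$. The two properties of
$V_j(r)/r$ show that $r_j^*>0$ exactly when $I_j>\theta$.

The stated policy attains \eqref{eq:multi}, because its averages exist as limits
by Lemma~\ref{lem:achieve}. For the converse, put
$g_j=V_j(r_j^*)-\theta r_j^*\ge0$. Every mode of pair $j$ satisfies
$J^\mM\le g_j+\theta r^\mM$. Under any joint policy, stream $j$ is a causal
policy for its own source, with the other sources serving as private randomness.
Apply Lemmas~\ref{lem:verify} and \ref{lem:potential} to this stream, with
$g=g_j+\varepsilon$ and $\kappa_k=\theta/\pi_k^j$. Summing \eqref{eq:finite}
over $j$, dividing by $L$, and letting $L\to\infty$ bounds the total utility by
\[
\sum_jg_j+\theta R+N\varepsilon=\sum_jV_j(r_j^*)+N\varepsilon .
\]
Since $\varepsilon>0$ is arbitrary, the proof is complete.
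\end{proof}

In the model of \cite{GB}, each active pair must first pay its rate $c_{\min}$,
and the active set is found by a branch-and-bound search with an exponential
worst-case bound. In the present game there is no such fixed cost. Pairs enter
in decreasing order of $I_j$, and $\theta$ can be found by bisection, because
the maximizers of $V_j(r)-\theta r$ are nonincreasing in $\theta$. If the pairs
use independent randomness, the streams reaching one receiver under the optimal
policy are independent. That receiver would then gain nothing from decoding them
jointly.

\section{Numerical Results}\label{sec:num}

\subsection{Single Source Case}

We evaluate the formulas for $\lambda=1.3$, $\mu=2.3$, and $q=0.5$, which is the
first source in the example of \cite[Sec.~VII-A]{GB}. We use the conditional
intensity budget. Here $c_{\min}=1$, $\pi_1/q\approx0.722$, and
$\chi\approx0.288<1/e$. The roots are $u_-\approx0.453$ and $u_+\approx1.871$,
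which give $R_1\approx1.384$, $R_\mC\approx1.976$, and $R_2\approx4.023$.

\begin{table}[h]
\centering
\caption{Utilities for $\lambda=1.3$, $\mu=2.3$, and $q=0.5$.}\label{tab:num}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccccc}
Budget $R$ & 0.5 & 1 & 2 & 3 & 5 & 10\\ \hline
Sender, equilibrium of \cite{GB}, from \eqref{eq:V0}
 & 0 & 0 & 0.361 & 0.481 & 0.578 & 0.650\\
Sender, same policy with a Bayesian receiver, from \eqref{eq:poisson}
 & 0 & 0 & 0.125 & 0.188 & 0.254 & 0.316\\
Sender, Theorem~\ref{thm:closed}
 & 0.231 & 0.442 & 0.650 & 0.663 & 0.687 & 0.706\\
Receiver, Theorem~\ref{thm:closed}
 & 0.319 & 0.319 & 0.356 & 0.338 & 0.319 & 0.319
\end{tabular}
\end{table}

At the budgets above $c_{\min}$ in Table~\ref{tab:num}, the policy designed for
a ZOH receiver loses more than half of its utility when the receiver learns from
silence. The optimal causal policy more than recovers this loss. With $R=2$, it
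nearly matches the utility that the equilibrium of \cite{GB} reaches with
$R=10$. The receiver exceeds its default utility $q\pi_0\approx0.319$ at the two
budgets that lie in $(R_1,R_2)$.

\subsection{Multi Source Case}

The full example in \cite{GB} has $\lambda=[1.3,1.8,0.7,2.3,1.5]$,
$\mu=[2.3,3.8,3.2,5.3,2.0]$, and $q=0.5$. The indices \eqref{eq:index} are
approximately $0.461$, $0.218$, $0.118$, $0.141$, and $0.980$. By
Theorem~\ref{thm:multi}, the optimal active set at every budget is an initial
segment of the list $5,1,2,4,3$.

\section{Conclusion}

We determined the Stackelberg equilibrium value of timely persuasion for a
binary CTMC, with an arbitrary causal sender, a Bayesian receiver, and a budget
on long-run update rates. Time-sharing at most two explicit modes is optimal.
Under the conditional intensity budget, the sender does strictly better than in
the Poisson and ZOH game at every positive budget, and the allocation across
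separately decoded streams is a concave program. Three questions remain open:
the optimal policy under a hard cap on instantaneous intensities, a closed form
for the best Poisson policy beyond small budgets, and the value of signaling
across streams that a receiver decodes jointly.

\end{document}
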